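# Exact Minimax Estimation of the Sharing Hierarchy in Multimodal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical models of multimodal data assign a block of latent factors to each subset of modalities. The dimensions of these blocks, and their contributions to a response, are usually read off from a fitted representation. We show that they can be estimated from far fewer paired samples than the representation requires, and we determine the optimal error exactly. Suppose that each modality has a known marginal covariance, at most $q$ factors, and noise-to-signal ratio at most $\nu$. In the high-dimensional regime, the minimax mean squared error for the number of factors common to $k$ modalities, given $n$ paired samples, is
$$\{1+o(1)\}\,\frac{2}{(k-1)!}\Big\{\frac{q(1+\nu)^2}{n}\Big\}^k .$$
For fixed $\nu$, the levels of the hierarchy therefore become visible one at a time, at $n\asymp q^{1-2/k}$. We also obtain the exact limiting risk when the marginal covariances are unknown, and the exact risk for the downstream importance of each block. The upper bounds need only independent coordinates with bounded fourth moments, and the lower bounds hold for Gaussian data.

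## 1 Introduction

When the same subjects are measured through several modalities, a basic question is how much of the signal is common to all of them, how much to some, and how much to one. The answer guides the design of a multimodal model and the choice of which measurements to collect. Data on a single modality are often plentiful, but they say nothing about sharing. That information comes from paired samples, which are often scarce.

Li, Yu and Zhou (2026) formalized the question through a model with one latent block for every subset of modalities, and fitted it by hierarchical contrastive learning (HCL). They proved that the loadings are recovered once the sample size exceeds the squared ambient dimension. Their theory takes the list of block dimensions as given. In their application, this list is tuned on validation data and the importance of each block is measured by ablation. They name the selection of structures and latent dimensions as an open problem.

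A statistical literature on multiview decomposition selects such dimensions through estimated loadings or signal subspaces. Examples are JIVE (Lock et al., 2013), SLIDE (Gaynanova and Li, 2019), DIVAS (Prothero et al., 2024) and the sequential tests of Kim and Jung (2026). Optimal rates for shared subspaces have been studied by Yang and Ma (2025), Agterberg (2026) and Song, Yang and Ma (2026). These results concern samples large enough to locate the subspaces. They leave open what smaller samples reveal about the hierarchy.

A separate line of work estimates functionals of a covariance matrix that cannot itself be estimated. Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017) used cycles in the Gram matrix to estimate the $k$th spectral moment in dimension $d$ from order $d^{1-2/k}$ samples. This order is optimal when the spectrum is unrestricted. Dicker (2014) and Kong and Valiant (2018) estimated explained variance from sublinear samples, the latter with paths in the Gram matrix and polynomial approximation. For two views, Ramdas et al. (2016) gave lower bounds for detecting a cross-covariance, and Pospisil et al. (2023) estimated shape distances by moments. Our statistics build on these cycles and paths. To our knowledge, neither the minimax rate for sharing among three or more modalities nor its constant was known.

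This paper makes three contributions. First, for known marginal covariances, we find the minimax risk for every level of the hierarchy, with its constant, and give an estimator that attains it. Second, for unknown marginal covariances, we show that the limiting risk is a step function of $\log n/\log d$ and identify the height of each step. Third, we find the exact minimax risk for the variance of a response explained by each block. For three modalities with known marginals and a fixed noise level, the requirements are as follows.

| Target | Paired samples |
|---|---|
| Factors common to a given pair, to error $o(q)$ | $n\gg1$, necessary and sufficient |
| All seven block dimensions, to error $o(q)$ | $n\gg q^{1/3}$, necessary and sufficient |
| All seven importance weights, to error $o(1)$ | $n\gg q^{3/4}$, necessary and sufficient |
| Block loadings, better than a constant guess | $n\gtrsim q$, necessary |

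Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Method

**Notation.** Write $[M]=\{1,\dots,M\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and $\operatorname{per}$ is the permanent. A *word* is a finite sequence $w=w_1\cdots w_k$ of modality labels, and $\{w\}$ is its set of letters. The Hellinger distance is $H(\mathbb P,\mathbb P')=\|\sqrt p-\sqrt{p'}\|_2$, which dominates total variation. We write $a\ll b$ for $a/b\to0$. The number $M\ge2$ of modalities is fixed, and constants $c,C$ depend only on quantities declared fixed.

### 2.1 Hierarchical Decomposition Model

Let $S$ be the collection of nonempty subsets of $[M]$. As in the theory of Li, Yu and Zhou (2026), the link functions are known and have been inverted. We observe $n$ i.i.d. paired samples
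$$x_i^{(m)}=\sum_{s\ni m}W_s^{(m)}z_{s,i}+\epsilon_i^{(m)}=W^{(m)}z_i+\epsilon_i^{(m)}\in\mathbb R^{d_m},\qquad m\in[M].\tag{1}$$
Here $z_{s,i}\in\mathbb R^{r_s}$, and $z_i$ stacks these blocks. The active loading matrix $W^{(m)}_{\rm act}=[W_s^{(m)}]_{s\ni m}$ has full column rank $q_m$. The factors have identity covariance, and the noise is independent of them with covariance $\sigma_\epsilon^2I$.

Let $P_m$ be the coordinate projection onto the factors seen by modality $m$. For $A\in S$, let $R_A$ count the factors common to all modalities in $A$. These counts determine the block dimensions by inclusion–exclusion:
$$R_A=\sum_{s\supseteq A}r_s=\operatorname{tr}\prod_{m\in A}P_m,\qquad r_s=\sum_{A\supseteq s}(-1)^{|A\setminus s|}R_A.\tag{2}$$

### 2.2 Cyclic Statistics

Suppose that $\sigma_\epsilon^2$ and the marginal covariances are known. Take the compact eigendecomposition $\operatorname{Cov}(x^{(m)})-\sigma_\epsilon^2I=Q_m\Lambda_mQ_m^\top$, and define the calibrated features and their noise covariance by
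$$u_i^{(m)}=\Lambda_m^{-1/2}Q_m^\top x_i^{(m)},\qquad N_m=\sigma_\epsilon^2\Lambda_m^{-1}.$$
Put $Y_i^{mm'}=u_i^{(m)}u_i^{(m')\top}-\mathbf 1\{m=m'\}N_m$. For a word $w$ of length $k\le n$, define
$$T_w=\frac1{(n)_k}\sum_{i_1,\dots,i_k\ \text{distinct}}\operatorname{tr}\big(Y_{i_1}^{w_kw_1}Y_{i_2}^{w_1w_2}\cdots Y_{i_k}^{w_{k-1}w_k}\big).\tag{3}$$
For example, $(n)_3T_{123}$ is the trace of the product of the three within-modality Gram matrices, with their diagonals set to zero. We write $T_A$ when the word lists $A$ in increasing order.

**Proposition 1.** *For every word $w$ over $[M]$, $\mathbb ET_w=R_{\{w\}}$.*

The statistic $T_A$ will have the optimal rate, but not the optimal constant. Algorithm 1 improves it by decorrelating the Gram matrices and averaging over their orderings. It takes an upper bound $V$ on $\max_m\|I+N_m\|_{\rm F}^2$ and runs in polynomial time for fixed $M$.

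> **Algorithm 1** (decorrelated cyclic estimator of $R_A$, with $|A|=k$)
>
> 1. From the first $\lceil\sqrt n\rceil$ samples, form the $A\times A$ matrix with diagonal $V$ and off-diagonal entries $T_{mm'}$. Let $\widehat\Gamma$ be its Frobenius projection onto the positive semidefinite matrices with diagonal $V$.
> 2. Set $\varepsilon=1/\log\{2+\min(n,V/n)\}$. Find the unit lower triangular $K$ for which $K(\widehat\Gamma+\varepsilon VI)K^\top$ is diagonal.
> 3. For $w\in A^k$, set $c_w=\frac1{k!}\sum_v\prod_{l=1}^kK_{v_lw_l}$, where $v$ ranges over the orderings of $A$.
> 4. Using the remaining samples, return
> $$\widehat R_A=\sum_{w\in A^k}c_w\big(T_w-\mathbf 1\{\{w\}\ne A\}\,T_{\{w\}}\big).$$

**Remark 1.** Known marginals idealize an abundant supply of unpaired data. If the calibration is estimated from such data, $P_m$ in (2) is replaced by the Gram matrix $F_m$ of the calibrated loadings. When every $\|F_m-P_m\|\le t$, expanding the product shows that the bias of $T_A$ is at most $q\{(1+t)^k-1\}$, where $q\ge\max_mq_m$. Section 3.2 treats the case of no unpaired data.

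### 2.3 Downstream Task

Suppose that each paired sample also has a response $y_i=\sum_s\beta_s^\top z_{s,i}+\xi_i$. The noise $\xi_i$ is independent with unknown variance, and $\operatorname{Var}(y_i)=1$. Masking block $s$ in the population predictor increases its mean squared error by $\|\beta_s\|^2$, so this is the importance weight of that block. In parallel with (2), define
$$\omega_A=\sum_{s\supseteq A}\|\beta_s\|^2=\beta^\top\Big(\prod_{m\in A}P_m\Big)\beta .$$
We treat the response as modality $0$, with $u_i^{(0)}=y_i$. Then $\mathbb ET_{0w}=\omega_{\{w\}}$ for every nonempty word $w$ over $[M]$. The estimator $\widehat\omega_A$ is obtained by prefixing the letter $0$ to every word in step 4 of Algorithm 1.

## 3 Theoretical Analysis

All results use the following condition, in which $\mu_4\ge3$ is fixed.

**Assumption 1.** The coordinates of $z_i$ and $\epsilon_i/\sigma_\epsilon$, together with the standardized $\xi_i$ if present, are independent. They have mean zero, unit variance and fourth moments at most $\mu_4$.

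### 3.1 Dimension Recovery from Noisy Data

**Assumption 2.** The noise variance and the marginal covariances are known. For every $m$, we have $q_m\le q\le d_m$, and the nonzero eigenvalues of $W^{(m)}W^{(m)\top}$ are at least $\sigma_\epsilon^2/\nu$, where $\nu>0$.

No incoherence or bound on condition numbers is needed. Set
$$V=q(1+\nu)^2,\qquad\Theta=V/n .$$
For a parameter $\vartheta$, let $\mathfrak M(\vartheta)=\inf_{\widehat\vartheta}\sup\mathbb E(\widehat\vartheta-\vartheta)^2$. The supremum is over all models (1) satisfying Assumptions 1 and 2. In Theorem 1, each of $n$, $q$ and $\nu$ may vary.

**Theorem 1 (Exact risk for shared dimensions).** *Let $A\subseteq[M]$ have $k\ge2$ elements.*

1. *If $\Theta\to\infty$ and $\Theta^{k/2}\ll q$, then*
$$\mathfrak M(R_A)=\{1+o(1)\}\frac{2}{(k-1)!}\,\Theta^k,$$
*and Algorithm 1 attains this risk.*
2. *If $q\ge C$ and $\Theta\ge C$, then $\mathfrak M(R_A)\asymp\min(q^2,\Theta^k)$.*
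3. *Suppose $q\to\infty$ and $n\ll(1+\nu)^2q^{1-2/k}$. For every test of $R_A=0$ against $R_A\ge\lfloor q/2^{k-1}\rfloor$, the two worst-case error probabilities sum to at least $1-o(1)$.*
4. *For every $s\in S$, the risk formulas in parts 1 and 2 hold for $r_s$ with $k=M$. If $\Theta\le1$ and $n\ge M$, rounding each $T_A$ recovers the whole list $(r_s)$ with probability at least $1-C\Theta$.*

For three modalities, the two hypotheses constructed for part 3 are a shared-private model and a model with only pairwise and private factors. Thus $q^{1/3}$ is the worst-case sample cost of the distinction that motivates HCL. Part 4 shows that a private dimension is as hard to estimate as the global one. At the other end, the count for a given pair is estimable to error $o(q)$ whenever $n\to\infty$ with $\nu$ fixed, however large $q$ is.

The exponents $1-2/k$ also occur in Kong and Valiant (2017), and in the transitions of the Wishart density found by Chételat and Wells (2019). Neither result gives Theorem 1. Our lower bound holds within the hierarchical model, with known marginals and a bounded joint spectrum, and it determines the constant between the detection threshold and the exact recovery regime.

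The next result shows that the dimensions are learned while the loadings remain out of reach.

**Proposition 2.** *Let $q$ be even and $n<q$. Consider Gaussian models with $d_m=q$, $r_{[M]}=r_{\{m\}}=q/2$ and orthogonal $W^{(m)}_{\rm act}$ for all $m$. Every estimator of $W_{[M]}^{(1)}W_{[M]}^{(1)\top}$ has worst-case squared Frobenius risk at least $\frac q4\{1-\frac n{q-n}\}$. The constant estimator $I/2$ has risk $q/4$.*

### 3.2 Dimension Recovery with Unknown Marginals

We now drop the calibration. In its place we bound the condition number, as Li, Yu and Zhou (2026) also do.

**Assumption 3.** The constants $\kappa\ge1$ and $\sigma_\epsilon^2=\nu>0$ are fixed and known. Every $d_m$ equals $d$, and $\sum_sr_s\le r_*:=\lfloor d/2\rfloor$. The nonzero eigenvalues of each $W^{(m)\top}W^{(m)}$ lie in $[1/\kappa,1]$.

Fix $\psi:S\to\mathbb R$ and consider the summary $\Psi=\sum_s\psi(s)r_s$. A *configuration* of size $\rho$ is a tuple $F=(F_1,\dots,F_M)$ of symmetric $\rho\times\rho$ matrices such that $\kappa^{-1}P_m\preceq F_m\preceq P_m$ for some coordinate projections $P_m$. These projections determine a dimension list and hence a value $\Psi(F)$. Coordinates seen by no modality are allowed and contribute zero. Define
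$$e_k(\psi)=\inf_{\deg p\le k}\ \sup_{\rho,\,F}\ \frac1\rho\,\big|\Psi(F)-\operatorname{tr}p(F_1,\dots,F_M)\big|,$$
where $p$ ranges over real polynomials in noncommuting variables.

**Theorem 2 (Limiting risk with unknown marginals).** *Fix $k\ge2$ and suppose $d^{1-2/k}\ll n\ll d^{1-2/(k+1)}$. Over the models satisfying Assumptions 1 and 3,*
$$\frac1{r_*}\inf_{\widehat\Psi}\sup\mathbb E|\widehat\Psi-\Psi|\longrightarrow e_k(\psi).$$
*If $\kappa>1$ and $\psi\ne0$, every $e_k(\psi)$ is positive, and $\log\{1/e_k(\psi)\}\asymp k$ as $k\to\infty$.*

Between two consecutive thresholds, additional samples do not change the limiting risk. When $\kappa>1$, the risk tends to zero exactly when $n\ge d^{1-o(1)}$. Unpaired data therefore have a polynomial value: for three modalities, they reduce the number of paired samples needed for consistency from $d^{1-o(1)}$ to just above $d^{1/3}$.

When $\kappa=1$, $e_k(\psi)$ is the error of the best uniform approximation of $\psi$ on $\{0,1\}^M$ by a polynomial of degree $k$, with $\psi(\emptyset)=0$. The global block corresponds to the AND function, for which error $1/3$ requires degree of order $\sqrt M$ (Nisan and Szegedy, 1994). So $r_{[M]}/r_*$ can be estimated to error $1/3$ with cycles of length of order $\sqrt M$, and no method succeeds at a smaller sample exponent than the best such polynomial.

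### 3.3 Performance in Downstream Task

We return to Assumption 2. The supremum in $\mathfrak M$ now also ranges over the responses of Section 2.3.

**Theorem 3 (Exact risk for importance weights).** *Fix $\nu$, and let $A\subseteq[M]$ have $k\ge1$ elements. If $q^{k/(k+1)}\ll n\ll q$, then*
$$\mathfrak M(\omega_A)=\{1+o(1)\}\frac2{k!}\,\frac{\Theta^k}{n},$$
*and $\widehat\omega_A$ attains this risk. If $q\ge C$ and $\Theta\ge C$, then $\mathfrak M(\omega_A)\asymp\min(1,\Theta^k/n)$. For every $s\in S$, both formulas hold for $\|\beta_s\|^2$ with $k=M$.*

The case $k=1$ recovers the $\sqrt q$ threshold for explained variance (Dicker, 2014; Kong and Valiant, 2018). Each further modality in $A$ multiplies the order of the risk by $\Theta$. Even so, all importance weights are consistently estimable from $o(q)$ samples. Blocks can thus be screened for relevance with fewer samples than are needed to learn them.

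## 4 Discussion

The dimensions of a multimodal hierarchy, the importance of its blocks and its loadings have three different sample complexities. For the first two, we have determined the minimax risk up to a factor $1+o(1)$. The dimension estimates use no labels and no fitted encoder beyond the marginal calibration, so they can supply the list that HCL takes as input.

The results have limits. The links are known, the latent coordinates are independent, and $M$ is fixed. The constants in Theorems 1 and 3 require known marginals and describe the worst case, which is attained when most factors are private. The best constant for a given dimension list remains open, as does the risk exactly at the thresholds of Theorem 2. We report no numerical experiments.

---

# Supplementary Material

## S1 Moments of the Cyclic Statistics

Let $g_i$ collect the standardized coordinates in Assumption 1, and let $\Pi$ project onto those of $z_i$. Write $u_i^{(m)}=L_mg_i$, and set
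$$G_m=L_m^\top L_m,\qquad F_m=\Pi G_m\Pi,\qquad\Gamma_{mm'}=\operatorname{tr}(G_mG_{m'}),\qquad E_i=g_ig_i^\top-I.$$
The noise is independent across modalities, so $Y_i^{mm'}=L_m(\Pi+E_i)L_{m'}^\top$. The summand of (3) is therefore
$$\operatorname{tr}\big\{(\Pi+E_{i_1})G_{w_1}\cdots(\Pi+E_{i_k})G_{w_k}\big\},\tag{S1}$$
and $\mathbb ET_w=\operatorname{tr}(F_{w_1}\cdots F_{w_k})$.

**Proof of Proposition 1.** The matrix $\Lambda_m^{-1/2}Q_m^\top W^{(m)}_{\rm act}$ has orthonormal rows, and it is square by the rank condition. It is therefore orthogonal, and $F_m=P_m$. For the response, $F_0=\beta\beta^\top$, which also gives $\mathbb ET_{0w}=\omega_{\{w\}}$. ∎

**Lemma S1.** *Suppose $\dim u^{(m)}\le q$, $\|F_m\|\le1$ and $\|N_m\|\le\nu$ for $m\in[M]$. Fix $k$ and let $w,w'\in[M]^k$.*

*(a) $\operatorname{Var}(T_w)\le C(\Theta+\Theta^k)$.*

*(b) If $k\ge2$ and $\Theta\ge1$, then, with positions taken modulo $k$,*
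$$\operatorname{Cov}(T_w,T_{w'})=\frac1{(n)_k}\sum_{t=1}^k\sum_{\pm}\prod_{l=1}^k\Gamma_{w_lw'_{t\pm l}}+O\Big(\Theta^{k-1}+\frac{\Theta^k}q\Big).$$

*(c) If $\nu$ is fixed and $\Theta\ge1$, then*
$$\operatorname{Cov}(T_{0w},T_{0w'})=\frac{\prod_l\Gamma_{w_lw'_l}+\prod_l\Gamma_{w_lw'_{k+1-l}}}{(n)_{k+1}}+O\Big(\frac{\Theta^{k-1}}n+\frac{\Theta^k}{nq}\Big).$$

*Proof.* Expand (S1). A term with $j\ge1$ factors $E_i$ has the form $\operatorname{tr}(E_{i_1}B_1\cdots E_{i_j}B_j)$. Each $B_l$ is a single $G_m$ or a product $G_m\Pi\cdots\Pi G_{m'}$. We have $\|G_m\|\le1+\nu$, $\|G_m\Pi\|\le\sqrt{1+\nu}$ and $\|F_m\|\le1$. Hence $\|B_l\|\le1+\nu$, and $\operatorname{rank}B_l\le q$.

Terms that use different sets of samples are uncorrelated. After averaging over samples, the covariance of two terms of order $j$ is
$$\frac1{(n)_j}\sum_{\sigma}\mathbb E\big[\operatorname{tr}(E_1B_1\cdots E_jB_j)\operatorname{tr}(E_{\sigma(1)}B_1'\cdots E_{\sigma(j)}B_j')\big],$$
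where $\sigma$ ranges over the permutations of $[j]$. For each sample, substitute
$$\mathbb E[E_{ab}E_{a'b'}]=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}+(\mathbb Eg_a^4-3)\mathbf 1\{a=b=a'=b'\}.$$
Each resulting sum is described by a multigraph whose vertices are summation indices and whose $2j$ edges are the matrices $B_l,B_l'$. Every vertex has degree two or four and meets edges from both traces.

The sum factors over connected components. To bound one factor, follow an Euler circuit of the component. At the two visits to each vertex of degree four, insert the same diagonal matrix of independent random signs, and at one visit also insert $\operatorname{diag}(\mathbb Eg_a^4-3)$. Averaging over the signs forces the two visits to have the same index. So the factor is the expected trace of a matrix product. If the component has $e$ edges, the factor is at most $C(1+\nu)^e$ times the smallest rank among them. Mingo and Speicher (2012) give general bounds of this kind.

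Each component contains an edge from each trace, so there are at most $j$ components. The terms of order $j$ thus contribute $O(\Theta^j)$, which proves (a).

For (b), take $j=k$. Graphs with fewer than $k$ components contribute $O(\Theta^k/q)$. In a graph with $k$ components, each component has exactly one edge from each trace. This excludes vertices of degree four, since $k\ge2$. The graph then identifies the two cycles by one of their $2k$ rotations and reflections, and each component equals an entry of $\Gamma$.

For (c), one edge of each trace contains $G_0$ and has rank at most one. A component containing such an edge is $O(1)$, so the terms of order $j$ contribute $O(q^{j-1}/n^j)$. At $j=k+1$, a graph is $O(q^{k-1})$ unless it has $k+1$ components and matches the two copies of $G_0$. Two identifications do so, and $\Gamma_{00}=1$. ∎

## S2 Upper Bounds in Theorems 1 and 3

Lemma S1 bounds the risks of $T_A$ and $T_{0A}$. Together with the zero estimator, which also covers samples shorter than the word, this gives the upper bounds up to constants. Chebyshev's inequality gives the rounding statement.

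We turn to the sharp bounds. In both theorems the hypotheses imply $n,\Theta\to\infty$ and $\Theta\lesssim q$. Hence every fixed power of $1/\varepsilon$ is $o(\min\{n^{1/4},\Theta,q\})$.

Condition on the pilot sample. The weights $c_w$ with $\{w\}=A$ sum to $\operatorname{per}K=1$, so $\widehat R_A$ is unbiased by Proposition 1. The diagonal entries of $K(\widehat\Gamma+\varepsilon VI)K^\top$ are Schur complements and are at most $(1+\varepsilon)V$. It follows that $\varepsilon KK^\top\preceq(1+\varepsilon)I$, so $|c_w|\le C\varepsilon^{-k/2}$. The subtracted terms $c_wT_{\{w\}}$ use shorter words and have variance $o(\Theta^k)$.

The vector $\mathbf c=(c_w)$ is invariant under permutations of the positions in $w$. Restricting $\Gamma$ to $A$, Lemma S1(b) gives the conditional variance
$$\{1+o(1)\}\frac{2k}{n^k}\,\mathbf c^\top\Gamma^{\otimes k}\mathbf c+o(\Theta^k).\tag{S2}$$
By the definition of $\mathbf c$,
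$$\mathbf c^\top(\widehat\Gamma+\varepsilon VI)^{\otimes k}\mathbf c=\frac1{k!}\operatorname{per}\{K(\widehat\Gamma+\varepsilon VI)K^\top\}\le\frac{(1+\varepsilon)^kV^k}{k!}.$$

The matrix $\Gamma$ is positive semidefinite, with $\Gamma_{mm}\le V$ and $\Gamma_{mm'}=R_{\{m,m'\}}$ for $m\ne m'$. Let $\Gamma^\circ$ be $\Gamma$ with its diagonal raised to $V$. Projection onto a convex set is a contraction, so Lemma S1(a) gives $\mathbb E\|\widehat\Gamma-\Gamma^\circ\|_{\rm F}\le CVn^{-1/4}$. Since $\Gamma^{\otimes k}\preceq(\Gamma^\circ+\varepsilon VI)^{\otimes k}$,
$$\mathbb E\,\mathbf c^\top\Gamma^{\otimes k}\mathbf c\le\frac{(1+\varepsilon)^kV^k}{k!}+C\varepsilon^{-k}V^kn^{-1/4}=\{1+o(1)\}\frac{V^k}{k!}.$$
Substitution in (S2) proves the upper bound in part 1 of Theorem 1, uniformly over the class.

For $\widehat\omega_A$, the same argument applies, with Lemma S1(c) replacing $2k/n^k$ by $2/n^{k+1}$ and the remainder by $o(\Theta^k/n)$.

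For $r_s$ or $\|\beta_s\|^2$, apply inclusion–exclusion. Use the decorrelated estimator for $A=[M]$, and $T_A$ or $T_{0A}$ for the smaller sets, whose errors have lower order. ∎

## S3 Replacing One Group of Factors

The lower bounds change a model one small group of factors at a time, as in Lindeberg's replacement method. This section bounds the effect of one replacement, with the sharp constant.

Fix integers $b,\ell\ge1$ and a number $\delta_0\ge1$. Let $U_1,\dots,U_M$ be independent uniformly distributed $D\times b$ matrices with orthonormal columns, and put
$$U=\operatorname{diag}(D^{-1/4},U_1,\dots,U_M).$$
Block $0$ will carry the response. Consider symmetric matrices $\Delta$ with blocks of sizes $1,b,\dots,b$ such that
$$\Delta_{00}=0,\qquad\|\Delta\|\le\delta\le\delta_0,\qquad I+U\Delta U^\top\succ0.$$
Let $\mathbb Q_\Delta$ be the law of $X=[X_0,X_1,\dots,X_M]$ whose $n$ rows, given $U$, are i.i.d. $N(0,I+U\Delta U^\top)$. For a word $w$ of length $j$ over $\{0,\dots,M\}$, set $\tau_w(\Delta)=\operatorname{tr}(\Delta_{w_1w_2}\cdots\Delta_{w_jw_1})$. Let $\eta=n\delta^2/D$.

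**Lemma S2.** *Suppose $\eta\le c$, $D\ge C$, and $\tau_w(\Delta^+)=\tau_w(\Delta^-)$ for all words of length less than $\ell$. Then $H(\mathbb Q_{\Delta^+},\mathbb Q_{\Delta^-})\le C\eta^{\ell/2}$.*

*Suppose also that $\ell\ge2$. Assume that at length $\ell$ the difference of the traces equals $t$ on the orderings of one set of $\ell$ letters, and vanishes on all other words. Then*
$$H(\mathbb Q_{\Delta^+},\mathbb Q_{\Delta^-})\le\Big(1+\frac Cn+\frac CD\Big)\Big\{\frac{(\ell-1)!}8\,t^2\Big(\frac nD\Big)^\ell\Big\}^{1/2}+C\eta^{\ell/2+1/4}.$$

*Proof.* Norms and inner products of functions refer to the standard Gaussian law $\mathbb Q_0$.

**Step 1: an orthogonal expansion.** For symmetric $B\succ-I$, let $f_B$ be the density of $N(0,I+B)^{\otimes n}$ relative to $\mathbb Q_0$. Gaussian integration gives
$$\langle f_B,f_{B'}\rangle=\det(I-BB')^{-n/2}\tag{S3}$$
whenever $BB'$ has spectral radius below one. The integral converges because $(I+\zeta B)^{-1}+(I+\zeta B')^{-1}-I$ stays positive definite for $\zeta\in[0,1]$: its determinant is a positive multiple of $\det(I-\zeta^2BB')\ne0$.

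Let $p_{j,B}$ and $a_j$ be the coefficients of $\zeta^j$ in $f_{\zeta B}$ and in $\det(I-\zeta BB')^{-n/2}$, respectively. Then $p_{j,B}$ is a polynomial in $X$ of degree at most $2j$, and it is linear in $B^{\otimes j}$. Differentiating (S3) gives
$$\langle f_B,p_{j,B'}\rangle=a_j,\qquad\langle p_{i,B},p_{j,B'}\rangle=\mathbf 1\{i=j\}\,a_j .$$

Take $B=U\Delta U^\top$ and an independent copy $B'=U'\Delta U'^\top$. Put $\Xi=U^\top U'$, $x=\delta^2\|\Xi\|^2$ and $\bar n=n(1+Mb)$. The matrix $BB'$ has at most $1+Mb$ nonzero eigenvalues, each of modulus at most $x$. Therefore
$$|a_j|\le\binom{\bar n+j-1}{j}x^j\le(\bar nx)^j,\qquad\bar nx=(1+Mb)\,\eta\,D\|\Xi\|^2.\tag{S4}$$
Each entry of $U_m^\top U_m'$ is distributed as a coordinate of a uniform unit vector, and $\Xi_{00}=D^{-1/2}$. Hence, for some $c_1>0$,
$$\mathbb E\exp(c_1D\|\Xi\|^2)\le C.\tag{S5}$$
Let $L=\mathbb E_Uf_B$ and $\varphi_j=\mathbb E_Up_{j,B}$. The $\varphi_j$ are orthogonal, $\varphi_0=1$, and $\langle L,\varphi_j\rangle=\|\varphi_j\|_2^2=\mathbb Ea_j\le C\eta^j$ for $j\le\ell$.

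**Step 2: the remainder.** We construct $\bar L$ with $0\le\bar L\le L$ such that
$$\|L-\bar L\|_1+\Big\|\bar L-\sum_{j=0}^\ell\varphi_j\Big\|_2^2\le C\eta^{\ell+1}.\tag{S6}$$
If $\delta\le1/2$, put $\bar f_U=f_B$. Otherwise put $\bar f_U=f_B\mathbf 1\{\|Z_U\|_{\rm F}^2\le c_2D\}$, where $Z_U=[X_1U_1,\dots,X_MU_M]$ and $c_2=c_1/(16\delta_0^2)$. Set $\bar L=\mathbb E_U\bar f_U$, so that $\|\bar L\|_2^2=\mathbb E\langle\bar f_U,\bar f_{U'}\rangle$.

On $\{x\le1/4\}$, (S3), (S4) and Taylor's theorem for $(1-x)^{-\bar n}$ give
$$\langle\bar f_U,\bar f_{U'}\rangle\le\sum_{j\le\ell}a_j+C(\bar nx)^{\ell+1}e^{2\bar nx}.$$
On $\{x>1/4\}$, we have $|a_j|\le C(\bar nx)^{\ell+1}$ for $j\le\ell$. By (S5),
$$\|\bar L\|_2^2\le\sum_{j\le\ell}\|\varphi_j\|_2^2+C\eta^{\ell+1}+\mathbb E\big[\langle\bar f_U,\bar f_{U'}\rangle;\ x>1/4\big].\tag{S7}$$
If $\delta\le1/2$, the last event is empty and $\bar L=L$. Expanding the square then proves (S6).

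Now let $\delta>1/2$, so that $n\le4\eta D$ and $\eta\ge1/(4D)$. The function $\bar f_U$ depends only on $(X_0,Z_U)$. Since $\Delta_{00}=0$, its integral over $Z_U$ is at most one for each $X_0$. Under $\mathbb Q_0$, bound the joint density of $(Z_U,Z_{U'})$ by its value at the origin, and compare this with the product of the marginal densities on the truncation set. This gives
$$\langle\bar f_U,\bar f_{U'}\rangle\le e^{c_2D}\prod_{m=1}^M\det(I-\Xi_{mm}^\top\Xi_{mm})^{-n/2}.$$
Each determinant has Wilks' distribution. That is, it is a product of independent $\mathrm{Beta}\{(D-b-i+1)/2,\,b/2\}$ variables for $i=1,\dots,b$ (Muirhead, 1982, Section 10.5). Its moment of order $-n$ is at most $2^{nb}$ when $n\le D/4$ and $D\ge6b$. By (S5), $\Pr(x>1/4)\le Ce^{-4c_2D}$. The Cauchy–Schwarz inequality now bounds the last term of (S7) by $C2^{\bar n/2}e^{-c_2D}\le Ce^{-cD}$.

A chi-squared tail bound gives
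$$\|L-\bar L\|_1\le\Pr\{(1+\delta_0)\chi^2_{\bar n}>c_2D\}\le e^{-cD}.$$
Also $|\varphi_j(X)|\le C(n+\|X\|_{\rm F}^2)^j$, so Cauchy–Schwarz under $\mathbb Q_\Delta$ gives $|\langle L-\bar L,\varphi_j\rangle|\le D^Ce^{-cD}$. All these errors are $O(\eta^{\ell+1})$ because $\eta\ge1/(4D)$. Expanding the square again proves (S6).

**Step 3: taking square roots.** Let $\Phi^\pm=\sum_{j=1}^\ell\varphi_j^\pm$. Gaussian hypercontractivity states that $\|P\|_p\le(p-1)^{\deg P/2}\|P\|_2$ for polynomials $P$ and $p\ge2$ (Janson, 1997, Chapter 5). Take $p=8\ell+8$. Since $\|\Phi^\pm\|_2\le C\eta^{1/2}$, the event $\mathcal G=\{|\Phi^+|,|\Phi^-|\le\eta^{1/4}\}$ satisfies $\mathbb Q_0(\mathcal G^c)\le C\eta^{2\ell+2}$. Consequently,
$$\int_{\mathcal G^c}\bar L^\pm\,d\mathbb Q_0\le\|\bar L^\pm\|_2\,\mathbb Q_0(\mathcal G^c)^{1/2}\le C\eta^{\ell+1}.$$
On $\mathcal G$, we have $|\sqrt{\bar L}-\sqrt{1+\Phi}|\le2|\bar L-1-\Phi|$ for either sign. Moreover, $\|\sqrt L-\sqrt{\bar L}\|_2^2\le\|L-\bar L\|_1$. Combining these bounds with (S6),
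$$H(\mathbb Q_{\Delta^+},\mathbb Q_{\Delta^-})\le\frac{\|\Phi^+-\Phi^-\|_2}{2(1-\eta^{1/4})^{1/2}}+C\eta^{(\ell+1)/2}.\tag{S8}$$

**Step 4: the leading term.** The tensor $\Omega_j=\mathbb E(B^+)^{\otimes j}-\mathbb E(B^-)^{\otimes j}$ has $2j$ slots and is invariant under separate orthogonal transformations of the $M$ modalities. By the first fundamental theorem for the orthogonal group (Weyl, 1939), such tensors are spanned by products $e_\pi$ of Kronecker deltas. Here $\pi$ assigns a letter to each slot and pairs up the slots carrying each nonzero letter.

We have $\|e_\pi\|^2=D^{\#\text{pairs}}$. Different assignments of letters give orthogonal tensors, and different pairings lose at least one factor of $D$. So the normalized $e_\pi$ have Gram matrix $I+O(1/D)$.

The contraction $\langle B^{\otimes j},e_\pi\rangle$ splits the $j$ matrices into cycles and into paths with both ends at letter $0$. A cycle contributes some $\tau_w(\Delta)$, a path contributes some $D^{-1/2}\tau_{0w}(\Delta)$, and the lengths of these words sum to $j$. Hence $\Omega_j=0$ and $\varphi_j^+=\varphi_j^-$ for $j<\ell$. With (S8), this proves the first claim.

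Under the second hypothesis, $\langle\Omega_\ell,e_\pi\rangle$ can be nonzero only for a single cycle or path that uses each of the $\ell$ specified letters. Regard the two ends of a path as a pair. There are $2^{\ell-1}(\ell-1)!$ pairings that form one cycle, and $\ell!$ ways to assign the letters to the pairs. For each, $\langle\Omega_\ell,e_\pi\rangle^2/\|e_\pi\|^2=t^2D^{-\ell}$. Thus
$$\|\Omega_\ell\|^2=\{1+O(1/D)\}\,2^{\ell-1}(\ell-1)!\,\ell!\,t^2D^{-\ell}.$$

Finally, expand $\det(I-\zeta BB')^{-n/2}=\exp[\frac n2\sum_i\zeta^i\operatorname{tr}\{(BB')^i\}/i]$. The coefficient $a_\ell$ equals $\frac{(n/2)^\ell}{\ell!}\langle B^{\otimes\ell},B'^{\otimes\ell}\rangle$ plus finitely many other terms. Each of those is $O(n^{\ell-1})$ times the same inner product with the slots of one tensor permuted. By bilinearity,
$$\|\varphi_\ell^+-\varphi_\ell^-\|_2^2\le\Big(1+\frac Cn\Big)\frac{(n/2)^\ell}{\ell!}\|\Omega_\ell\|^2\le\Big(1+\frac Cn+\frac CD\Big)\frac{(\ell-1)!}2\,t^2\Big(\frac nD\Big)^\ell.$$
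Substitution in (S8) completes the proof. ∎

## S4 Lower Bounds in Theorems 1 and 3

We use a discrete form of the van Trees inequality (see Gill and Levit, 1995).

**Lemma S3.** *Let $h\ge2$, and suppose $H(\mathbb P_j,\mathbb P_{j+1})\le\varepsilon$ for $0\le j<h$. Every estimator $\hat\jmath$ satisfies*
$$\max_j\{\mathbb E_j(\hat\jmath-j)^2\}^{1/2}\ge\frac1{2(\varepsilon+\pi/h)}-\frac12 .$$

*Proof.* Call the left side $\mathcal R$, and assume it is finite. Let $\lambda_j=\sqrt{2/h}\sin(\pi j/h)$ and $f_j=\lambda_j\sqrt{p_j}$, where $p_j$ is the density of $\mathbb P_j$. Then $\sum_j\lambda_j^2=1$ and $\sum_{j<h}(\lambda_{j+1}-\lambda_j)^2=4\sin^2\{\pi/(2h)\}$. Summation by parts gives
$$1=\sum_{j=0}^{h-1}\int(f_{j+1}-f_j)\cdot(\hat\jmath-j)(f_{j+1}+f_j).$$
In $L^2$ jointly over $j$ and the data, the first factor has norm at most $\varepsilon+\pi/h$, and the second at most $2\mathcal R+1$. Apply Cauchy–Schwarz. ∎

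### S4.1 Shared dimensions

All variables below are Gaussian. We set $\sigma_\epsilon^2=\nu$ and $\theta=1/(1+\nu)$. Signals occupy the first $q$ coordinates of each modality. The other coordinates are independent noise and can be discarded.

**Two groups of factors.** A *plus group* has one factor for each nonempty $s\subseteq A$ with $k-|s|$ even. A *minus group* has one for each nonempty $s\subseteq A$ with $k-|s|$ odd. This is the standard parity example for inclusion–exclusion (see Linial and Nisan, 1990). Each $m\in A$ sees $b=2^{k-2}$ factors of either group. Give each $m\notin A$ exactly $b$ private factors in each group.

Let $J_m$ select the $b$ factors of a group that modality $m$ sees. The group contributes $J_mz$ plus noise to that modality. After scaling by $\sqrt\theta$, its covariance is $I+\Delta^\pm$, where
$$\Delta_{mm}^\pm=0,\qquad\Delta_{mm'}^\pm=\theta J_mJ_{m'}^\top\ \ (m\ne m'),\qquad\|\Delta^\pm\|\le M\theta .$$
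Row and column $0$ are set to zero.

For a word over $[M]$, the trace $\tau_w$ vanishes if two cyclically adjacent letters agree. Otherwise it is $\theta^{|w|}$ times the number of factors common to $\{w\}$. Moreover,
$$\sum_{s:\ \{w\}\subseteq s\subseteq A}(-1)^{k-|s|}=\mathbf 1\{\{w\}=A\}.\tag{S9}$$
Both hypotheses of Lemma S2 therefore hold with $\ell=k$ and $t=\theta^k$.

**A chain of models.** Let $h\le q/(2b)$ and $0\le j\le h$. Take $j$ plus groups, $h-j$ minus groups, and $q-hb$ further private factors with unit loadings in each modality, all on separate coordinates. Then transform each modality by an independent Haar orthogonal matrix. Let $\mathbb P_j$ be the resulting mixture law of the $n$ samples.

Every model in this mixture satisfies Assumptions 1 and 2 and has $R_A=j$. Its marginal covariances equal $(1+\nu)I$, so they carry no information about $j$.

The laws $\mathbb P_j$ and $\mathbb P_{j+1}$ differ in one group. That group and the further private factors occupy $D=q-(h-1)b\ge q/2$ coordinates in each modality. By invariance of Haar measure, we may first apply independent Haar matrices to these $D$ coordinates. After scaling they have law $\mathbb Q_{\Delta^-}$ or $\mathbb Q_{\Delta^+}$, with column $0$ discarded. Appending the other groups and applying the final Haar matrices is the same Markov kernel in both cases. Since $\eta\le2M^2/\Theta$, data processing gives
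$$H(\mathbb P_j,\mathbb P_{j+1})\le H(\mathbb Q_{\Delta^+},\mathbb Q_{\Delta^-})\le C\Theta^{-k/2}.\tag{S10}$$

**Conclusion.** For part 1, choose $h$ with $\Theta^{k/2}\ll h\ll q$. Then $D/q\to1$, and the sharp part of Lemma S2 gives
$$H^2(\mathbb P_j,\mathbb P_{j+1})\le\{1+o(1)\}\frac{(k-1)!}{8}\,\Theta^{-k}.$$
Lemma S3 yields $\mathfrak M(R_A)\ge\{1-o(1)\}\,2\Theta^k/(k-1)!$.

For parts 2 and 3, take $h=\lfloor q/(2b)\rfloor$. Lemma S3 and (S10) give part 2. Under the hypothesis of part 3, $H(\mathbb P_0,\mathbb P_h)\le Cq\Theta^{-k/2}\to0$, which proves that part. For part 4, take $A=[M]$. Along the chain, every $r_s$ is then a constant plus or minus $j$. ∎

### S4.2 Importance weights

Now each group has one factor for every $s\subseteq A$. The factor for $s=\emptyset$ is seen by no modality and counts as response noise. Thus $b=2^{k-1}$, and modalities outside $A$ again receive $b$ private factors. Let $\gamma^+$ and $\gamma^-$ be the indicator vectors of the subsets of $A$ with $k-|s|$ even and odd, respectively. Both have squared norm $b$.

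Build the modalities from $h$ such groups as before, and put
$$D=q-(h-1)b,\qquad a=\theta D^{-1/2},\qquad\alpha=\frac a{1+(h-1)ba}.$$
In model $j$, give coefficients $\sqrt\alpha\gamma^+$ to $j$ groups and $\sqrt\alpha\gamma^-$ to the others. Add independent noise of variance $1-hb\alpha$, which is positive for large $q$. Then $\operatorname{Var}(y)=1$ and $\omega_A=j\alpha$.

Models $j$ and $j+1$ differ in one group, whose factors we call $z$. In both, $y$ is the contribution of the other groups plus $\sqrt{\alpha/a}\,y'$, where
$$y'=\sqrt a\,\gamma^{\pm\top}z+\sqrt{1-ab}\,\xi',\qquad\xi'\sim N(0,1).$$
The Markov kernel argument of Section S4.1 therefore applies with $y'$ as column $0$. The blocks $\Delta_{mm'}$ are defined as there, and $\Delta^\pm_{m0}=\theta J_m\gamma^\pm$.

Words without the letter $0$ have the same trace for both signs. Any other trace is a product of terms $\tau_{0v}$, where $v$ is a word over $[M]$. Such a term vanishes if $v$ is empty or has equal adjacent letters. Otherwise it equals $\theta^{|v|+1}\sum_{s\supseteq\{v\}}\gamma_s^\pm$. By (S9), Lemma S2 applies with $\ell=k+1$, $t=\theta^{k+1}$ and the letter set $A\cup\{0\}$.

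Suppose $q^{k/(k+1)}\ll n\ll q$. Then $\Theta^{k+1}\ll q$, so we can choose $h$ with $\Theta^{(k+1)/2}\ll h\ll\sqrt q$. This gives $D/q\to1$ and $\alpha^2V\to1$. By Lemmas S2 and S3,
$$\mathfrak M(\omega_A)\ge\{1-o(1)\}\,\alpha^2\,\frac2{k!}\Theta^{k+1}=\{1-o(1)\}\frac2{k!}\frac{\Theta^k}n .$$
Taking $h=\lfloor\sqrt q\rfloor$ instead gives $\alpha\asymp q^{-1/2}$ and the lower bound $c\min(1,\Theta^k/n)$. When $A=[M]$, every $\|\beta_s\|^2$ equals $j\alpha$ or $(h-j)\alpha$, which proves the last statement of Theorem 3. ∎

## S5 Proof of Theorem 2

**Upper bound.** Take $u^{(m)}=x^{(m)}$ and $N_m=\nu I$. Then $F_m=W^{(m)\top}W^{(m)}$, and Lemma S1 applies with $q=d$. Pad $F$ with zeros to size $r_*$.

For a fixed polynomial $p$ of degree at most $k$, replace each nonconstant monomial by its statistic $T_w$, and multiply the constant term by $r_*$. This estimator has mean $\operatorname{tr}p(F)$ and standard deviation $O\{(d/n)^{k/2}\}=o(d)$. Taking the infimum over $p$ shows that the limit superior of the risk is at most $e_k(\psi)$.

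**Two configurations with equal moments.** Assume $e_k(\psi)>0$ and fix $0<\varepsilon<e_k(\psi)$. We use the duality between polynomial approximation and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

Enumerate the configurations with rational entries as $F^{(1)},F^{(2)},\dots$, with sizes $\rho_i$. For each choice of the projections $P_m$, these are dense among all configurations. Let $\psi_i=\Psi(F^{(i)})/\rho_i$. Let $v_i$ list the traces of all monomials of degree at most $k$ in $F^{(i)}$, including the identity, each divided by $\rho_i$.

The numbers $e^{(J)}=\min_p\max_{i\le J}|\psi_i-\langle p,v_i\rangle|$ increase to $e_k(\psi)$. To see this, choose minimizers in the span of all the $v_i$. Finitely many $v_i$ span this space, so the minimizers are bounded. A limit point has error at most $\lim_Je^{(J)}$ on every rational configuration, and hence on every configuration.

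Choose $J$ with $e^{(J)}\ge e_k(\psi)-\varepsilon$. Linear programming duality gives numbers $\lambda_1,\dots,\lambda_J$ such that
$$\sum_i\lambda_iv_i=0,\qquad\sum_i|\lambda_i|=1,\qquad\sum_i\lambda_i\psi_i=e^{(J)}.$$
They can be taken rational, because the dual feasible polytope is rational. The identity monomial forces their positive and negative parts to have mass $1/2$ each.

Choose an integer $b$ for which every $2b|\lambda_i|/\rho_i$ is an integer. Let $F^+$ be the direct sum of that many copies of each $F^{(i)}$ with $\lambda_i>0$, and define $F^-$ likewise from those with $\lambda_i<0$. Both have size $b$, their traces agree through degree $k$, and
$$\Psi(F^+)-\Psi(F^-)\ge2b\{e_k(\psi)-\varepsilon\}.$$

**Lower bound.** Let a plus or minus group have loadings $(F_m^\pm)^{1/2}$. Form the chain of Section S4.1 with $h=\lfloor r_*/b\rfloor$ groups, filling the other $d-hb$ coordinates of each modality with pure noise. These models satisfy Assumption 3.

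After scaling by $\nu^{-1/2}$, a group has $\Delta^\pm_{mm'}=(F_m^\pm)^{1/2}(F^\pm_{m'})^{1/2}/\nu$ for $m,m'\in[M]$. Hence $\tau_w(\Delta^\pm)=\nu^{-|w|}\operatorname{tr}\prod_lF^\pm_{w_l}$. Apply Lemma S2 with $\ell=k+1$ and $D=d-(h-1)b\ge d/2$, and sum over the chain:
$$H(\mathbb P_0,\mathbb P_h)\le Cd\,(n/d)^{(k+1)/2}\longrightarrow0 .$$
The values of $\Psi$ under these two laws differ by at least $2hb\{e_k(\psi)-\varepsilon\}$. Every estimator therefore has risk at least $\{1-o(1)\}hb\{e_k(\psi)-\varepsilon\}$ under one of them. Since $hb/r_*\to1$ and $\varepsilon$ is arbitrary, the limit follows.

**Size of $e_k(\psi)$ for $\kappa>1$.** In (2), replace each $P_m$ by $I-(I-F_m)^{\lfloor k/M\rfloor}$. This gives $e_k(\psi)\le C(1-1/\kappa)^{\lfloor k/M\rfloor}$, with $C$ independent of $k$.

For the other direction, pick $s$ with $\psi(s)\ne0$. Consider the scalar configurations $F_m=t\mathbf 1\{m\in s\}$ for $t\in\{0\}\cup[1/\kappa,1]$. A polynomial with error $e$ restricts to a polynomial $p(t)$ with $|p(0)|\le e$ and $|p-\psi(s)|\le e$ on $[1/\kappa,1]$. The extremal property of the Chebyshev polynomial $\mathrm{Ch}_k$ gives
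$$|\psi(s)|\le e\Big\{1+\mathrm{Ch}_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\Big\}.$$
Hence $e_k(\psi)\ge cC^{-k}$ for constants independent of $k$. ∎

## S6 Proof of Proposition 2

Give the matrices $W^{(m)}_{\rm act}$ independent Haar priors. The target $P$ is a projection of rank $q/2$, so $\|P-I/2\|_{\rm F}^2=q/4$. Let $\bar P$ be its posterior mean. The Bayes risk is $q/4-\mathbb E\|\bar P-I/2\|_{\rm F}^2$.

The posterior is invariant under every orthogonal map of modality 1 that fixes its $n$ observed vectors. So $\bar P-I/2$ consists of an $n\times n$ block on their span, of norm at most $1/2$, and a multiple of the identity on the orthogonal complement. Its trace is zero, so that multiple has modulus at most $n/\{2(q-n)\}$. Therefore
$$\|\bar P-I/2\|_{\rm F}^2\le\frac n4+\frac{n^2}{4(q-n)}=\frac q4\cdot\frac n{q-n}.$$
The worst-case risk is at least the Bayes risk, which proves the claim. ∎
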